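# The Ginibre limit of multiparametric Gaussian ensembles with $N+o(N)$ random entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ matrices with independent, centred, circular complex Gaussian entries of arbitrary variances, zero included. We determine to leading order how many entries must be random for such an ensemble to reproduce the bulk of the Ginibre spectrum.

We construct an ensemble with at most $N+\sqrt N(\ln N)^{13}$ nonzero variances whose average spectral density and local correlations of every fixed order converge weakly to those of the complex Ginibre ensemble. No unfolding is needed, and the convergence is uniform on all but a fraction $O(1/\ln N)$ of the Ginibre disc.

Conversely, any ensemble with such convergence on all but a vanishing fraction of the disc has at least $(1-o(1))N$ random entries, and its graph has at least $cN^{1/4}$ independent cycles. Our example has at most $\sqrt N(\ln N)^{13}$. The exact exponent of this second-order quantity, between $1/4$ and $1/2$, remains open.

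## I. Introduction

The complex Ginibre ensemble [1] is the usual reference for the spectrum of a complex system with a non-Hermitian generator. It has $N^2$ independent entries of unit variance. Its eigenvalues fill the disc $|z|\le\sqrt N$ with density $1/\pi$ and have universal local correlations. Physical operators are usually sparse, so it is natural to ask how much randomness this behaviour requires.

Ansari and Shukla [2], building on [3], study Gaussian ensembles in which every entry has its own variance. They follow the average spectral density along a crossover from Poisson to Ginibre statistics, measured by a single complexity parameter. They place the Ginibre end of the crossover where nearly all off-diagonal entries have become comparable with the diagonal ones. We ask how far this condition can be relaxed within their family of ensembles.

Several rigorous results already relax it.

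- Bulk universality for complex i.i.d. matrices [4] extends to sparse matrices with $N^{1+\epsilon}$ nonzero entries [5]. This is the sparsest case we know of in the literature.
- Periodic Gaussian block band matrices have Ginibre correlations for bandwidth $W\gg\sqrt N$ and Poisson correlations for $W\ll\sqrt N$ [6].
- Products of $k$ Ginibre matrices of size $n$ have Ginibre correlations when $k\ll n$ [7]. Their cyclic linearizations [8], of size $N=nk$, then have far more than $N^{3/2}$ random entries.
- For i.i.d. sparsity the circular law holds once the mean number of entries per row diverges [9]. It fails when that number is bounded, since a positive fraction of the rows then vanish.

We show that the answer is $(1+o(1))N$ entries. In our example almost every row contains a single random entry, yet the bulk correlations of all orders are those of the full Ginibre matrix.

The construction has three steps: (i) almost all sites are arranged in long directed rings, each of which acts as a switch that depends on $|z|$; (ii) the rings are coupled through one small Ginibre matrix; (iii) near a given point the spectrum is reduced to that of a very ill-conditioned diagonal matrix times a Ginibre matrix. The lower bound comes from the fluctuations of a long product of Gaussian entries, which limit how often such a switch can be active.

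We borrow several ideas. Han and Song [10] position eigenvalue moduli by choosing the variances in one layer of a cyclic profile, in a study of the global density. Step (iii) starts from the theory of bi-unitarily invariant matrices of Kieburg and Kösters [11]; see also [12]. The lower bound uses fractional moments in the manner of Aizenman and Molchanov [13].

Section II states the results and Section III describes the ensemble. Section IV treats the reduced matrix, and Section V derives the correlations of the sparse ensemble from it. Section VI proves the lower bound, and Section VII lists open questions. Two appendices contain the derivations used in Section IV.

## II. Sparsity and the Ginibre limit

### A. The ensembles

Let $H$ be an $N\times N$ matrix with independent entries $H_{\mu\mu'}=\sqrt{s_{\mu\mu'}}\,g_{\mu\mu'}$. Here $s_{\mu\mu'}\ge0$, and each $g_{\mu\mu'}$ has density $\pi^{-1}e^{-|g|^2}$. In the notation of [2], this is the case $x=0$, with both components of $y$ equal to $1/s$. We write $\langle\cdot\rangle$ for the ensemble average.

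The graph of the ensemble has $N$ sites and a directed edge $\mu\to\mu'$ whenever $s_{\mu\mu'}>0$. Let $M$ be the number of edges, that is, of random entries. The number of independent cycles is
$$\beta=M-N+\#\{\text{connected components}\},$$
where orientation is ignored and loops and parallel edges are retained. It is also the number of variance parameters that remain after diagonal similarity transformations, which preserve the spectrum, are factored out. The Ginibre ensemble has $M=N^2$ and $\beta=N^2-N+1$.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H$. For continuous, compactly supported $F:\mathbb C^m\to\mathbb R$, put
$$R_m[F;z]=\Big\langle\sum_{i_1,\dots,i_m\ \rm distinct}F(\lambda_{i_1}-z,\dots,\lambda_{i_m}-z)\Big\rangle,$$
$$R_m^{\rm Gin}[F]=\pi^{-m}\int F(\zeta)\,\det\big[e^{\zeta_a\bar\zeta_b-|\zeta_b|^2}\big]_{a,b=1}^m\,d^{2m}\zeta .$$

We say that a sequence of ensembles **reaches the Ginibre limit** if there are measurable sets $\Omega_N\subset\{|z|\le\sqrt N\}$ of area $(1-o(1))\pi N$ such that
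$$\sup_{z\in\Omega_N}\big|R_m[F;z]-R_m^{\rm Gin}[F]\big|\longrightarrow0\qquad\text{for every }m\text{ and }F. \tag{1}$$
For $m=1$ this says that the average spectral density tends to $1/\pi$ on the scale of the level spacing.

### B. Results

**Theorem 1.** For all large $N$ there is an explicit ensemble with a connected graph, with all nonzero variances in $[1,2N]$, and with
$$\beta\le\sqrt N(\ln N)^{13},\qquad M=N-1+\beta .$$
These ensembles reach the Ginibre limit, with sets $\Omega_N$ that omit a fraction $O(1/\ln N)$ of the disc.

Call an eigenvalue *isolated* if it is simple and no other eigenvalue lies within distance $1/2$ of it.

**Theorem 2.** There are absolute constants $C,c>0$ with the following properties. For every ensemble of Section II.A and every $r\ge1$,
$$\Big\langle\sum_{\lambda\ {\rm isolated},\ |\lambda|\le r}|\lambda|^{1/2}\Big\rangle\le C\beta r^2. \tag{2}$$
If a sequence of ensembles satisfies (1) for $m=1,2$ on sets $\Omega_N$ as above, then $M\ge(1-o(1))N$, and $\beta\ge cN^{1/4}$ for all large $N$.

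The least number of random entries needed to reach the Ginibre limit is therefore $(1+o(1))N$. Among ensembles with a connected graph, the least possible excess $M-N$ lies between $cN^{1/4}-1$ and $\sqrt N(\ln N)^{13}$.

## III. An ensemble of coupled rings

### A. Construction

Set
$$\ell=\ln N,\quad k=\lfloor N^{1/2}\ell^{-2}\rfloor,\quad n=\lceil N^{1/4}\ell^6\rceil,\quad L=\Big\lfloor\frac{N-2n}{2nk}\Big\rfloor,\quad t_j=jk .$$
Split the labels $1,\dots,2Ln$ into consecutive blocks of length $n$. Put $\sigma_j=-1$ on the first, third, and subsequent odd blocks, and $\sigma_j=+1$ on the others. Let $\gamma_E$ be Euler's constant, so that $\langle\ln|g|^2\rangle=-\gamma_E$. The nonzero entries are as follows.

*Ports.* There are $2n$ sites $p_1,\dots,p_n,p'_1,\dots,p'_n$. The entries $G_{ii'}=H_{p'_ip_{i'}}$ have variance one, so $G$ is an $n\times n$ Ginibre matrix.

*Rings.* For each $j$ with $\sigma_j=-1$ there is a directed cycle $1\to2\to\dots\to2k\to1$ of new sites. It carries the two labels $j$ and $j+n$.

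- The $k-3$ entries leading from site $1$ to site $k-2$ have variance $e^{\gamma_E}t_{j+n}^{k/(k-3)}$. Call their product $W^+$.
- The other $k+3$ entries have variance $e^{\gamma_E}t_j^{k/(k+3)}$. Call their product $W^-$.
- The ring is attached to the port $i\equiv j\pmod n$ by two entries, $p_i\to1$ and $k-2\to p_i'$, of variance $e^{\gamma_E}$. Call their product $h$.

*Remaining sites.* These form a directed path with unit variances that ends at $p_1$. They contribute only zero eigenvalues.

The graph is connected, and $\beta=n^2+2Ln-2n+1\le\sqrt N\ell^{13}$ for large $N$. Since $1\le t_j\le N$ and $e^{\gamma_E}<2$, the nonzero variances lie in $[1,2N]$ for large $N$.

We take $\Omega_N$ to be the set of $z$ with
$$N/\ell\le|z|^2\le2Lnk,\qquad {\rm dist}\big(|z|^2/k,\ n\mathbb Z\big)\ge n/\ell .$$
It omits a fraction $O(1/\ell)$ of the disc.

### B. The characteristic polynomial

For the ring with labels $j$ and $j+n$, define
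$$e_j(z)=-\frac{W^-}{h}\,z^{-k},\qquad e_{j+n}(z)=\frac{z^k}{hW^+}.$$
Then, for every label $j$,
$$\ln|e_j(z)|^2=\sigma_jk\ln\big(|z|^2/t_j\big)+\eta_j . \tag{3}$$
Here $\eta_j$ is a sum of at most $k+5$ independent terms of the form $\pm(\ln|g|^2+\gamma_E)$. Within one block, the $\eta_j$ are independent and identically distributed.

The matrix $H_{\rm ring}$ of a single ring satisfies
$$\det(z-H_{\rm ring})=z^{2k}-W^+W^-=hW^+z^k\,(e_j+e_{j+n}),$$
$$\frac h{z^2}\,\big[(z-H_{\rm ring})^{-1}\big]_{1,k-2}=\frac{hW^+z^{-k}}{1-W^+W^-z^{-2k}}=\frac1{e_j+e_{j+n}} .$$
We eliminate the rings by the Schur complement formula. Up to a nonzero constant and a power of $z$, this gives
$$\det(z-H)\propto\prod_{\rm rings}(e_j+e_{j+n})\;\det\big(1-T(z)G\big), \tag{4}$$
where $T$ is diagonal and
$$T_{ii}=\sum_{\text{rings at port }i}\frac1{e_j+e_{j+n}} .$$
Apart from the noise $\eta$, a ring contributes a large term to $T$ when $t_j<|z|^2<t_{j+n}$ and a small term otherwise.

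## IV. Correlations of the reduced matrix

In this section $D$ is a deterministic $n\times n$ diagonal matrix with distinct $\delta_i=|D_{ii}|^2>0$, and $G$ is a Ginibre matrix. For real $\theta$, let $K_\theta$ be a sum of independent Bernoulli variables with means $e^\theta/(e^\theta+\delta_i)$. Put
$$\kappa(\theta)=\langle K_\theta\rangle,\qquad q(\theta)=n-\kappa(\theta),\qquad v(\theta)=\kappa'(\theta)={\rm Var}\,K_\theta .$$
Explicitly, $v(\theta)=\sum_i\psi(\theta-\ln\delta_i)$ with $\psi(u)=e^u/(1+e^u)^2$. Hence $|v'|\le v$ and $v\le\min(\kappa,q)$.

**Proposition 3.** Let $n\to\infty$, and let $D$, $\theta$ and $w_0$ vary so that
$$v/\ln n\to\infty,\qquad v/q\to0,\qquad |w_0|^2=qe^\theta . \tag{5}$$
Map each eigenvalue $w$ of $DG$ to $\zeta=\sqrt v\,{\rm Log}(w/w_0)$. Then, for every $m$ and $F$, the average of the sum of $F$ over distinct $m$-tuples of these points tends to $R_m^{\rm Gin}[F]$.

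No bound on the condition number of $D$ is assumed. In our application its logarithm exceeds $N^{1/4}$.

### A. Reduction to Gram–Schmidt lengths

For $0\le j<n$, let $\xi_j$ be the squared distance of column $n-j$ of $DG$ from the span of the preceding columns. For a tuple $\mathbf j=(j_1,\dots,j_m)$ of distinct indices, let $f_{\mathbf j}$ be the joint density of $(\xi_{j_1},\dots,\xi_{j_m})$. The next two lemmas are proved in Appendices A and B.

**Lemma 4.**

(a) The function $f_{\mathbf j}(r)\prod_ar_a^{-j_a}$ does not depend on the order of the entries of $\mathbf j$. The $m$-point correlation function of the eigenvalues of $DG$ is
$$\rho_m(w)=\pi^{-m}\sum_{\mathbf j}\det\big[w_a^{\,j_b-j_a}\big]_{a,b=1}^m\;f_{\mathbf j}(|w_1|^2,\dots,|w_m|^2). \tag{6}$$

(b) For distinct real $s_a>-1$, none of them equal to any $j_b$,
$$\Big\langle\prod_a\xi_{j_a}^{\,s_a-j_a}\Big\rangle=\frac{\det\big[\langle\xi_{j_b}^{\,s_a-j_b}\rangle/(s_a-j_b)\big]}{\det\big[1/(s_a-j_b)\big]} . \tag{7}$$

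(c) Let $\chi_j$ be a gamma variable of shape $n-j$, independent of $\xi_j$. Then $Z_j=\ln(\xi_j/\chi_j)$ satisfies $\mathbb P(Z_j>\theta)=\mathbb P(K_\theta\le j)$ for all $\theta$.

**Lemma 5.** Assume (5), and put
$$x_j=(j-\kappa)/\sqrt v,\qquad U_j=\sqrt v\,\ln\big(\xi_j/|w_0|^2\big).$$

(a) If $x_{j_1},\dots,x_{j_m}$ tend to distinct limits $x_1,\dots,x_m$, then $(U_{j_a})_a$ converges in law to independent normal variables with means $x_a$ and variance one.

(b) For each $A$ there are $C,c>0$ such that, for large $n$ and all $j$,
$$\mathbb P(|U_j|\le A)\le Ce^{-c\min(x_j^2,\,v)}.$$

### B. Proof of Proposition 3

Substitute $w_a=w_0e^{\zeta_a/\sqrt v}$ in (6). The powers of $w_0$ cancel from the determinant, and the average in question becomes
$$(2\pi\sqrt v)^{-m}\sum_{\mathbf j}\Big\langle\int_{\mathbb R^m}F(\zeta)\,\det\big[e^{(x_{j_b}-x_{j_a})\zeta_a}\big]\,dy\Big\rangle,\qquad \zeta_a=\tfrac12U_{j_a}+iy_a. \tag{8}$$

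We first discard distant indices. By Lemma 4(a), the term of the determinant in (6) indexed by a permutation $\tau$, multiplied by $f_{\mathbf j}$, has modulus
$$(f_{\mathbf j}f_{\mathbf j\circ\tau})^{1/2}\le\tfrac12(f_{\mathbf j}+f_{\mathbf j\circ\tau}).$$
Choose $A$ so that $F$ is supported where all $|\zeta_a|\le A/2$. By Hölder's inequality and Lemma 5(b), the tuples with $\max_a|x_{j_a}|>B$ contribute at most
$$Cv^{-m/2}\sum_{\mathbf j:\ \max|x_{j_a}|>B}\ \prod_a\mathbb P(|U_{j_a}|\le A)^{1/m}\le C'\big(e^{-c'B^2}+ne^{-c'v}\big).$$
By (5), this vanishes as $n\to\infty$ and then $B\to\infty$.

The rest of (8) is a Riemann sum of mesh $v^{-1/2}$ with a uniformly bounded summand. Lemma 5(a) identifies its limit off the diagonals, which have measure zero. Let $\varphi$ be the standard normal density, and note that $dU\,dy=2\,d^2\zeta$. Dominated convergence shows that (8) tends to
$$\pi^{-m}\int d^{2m}\zeta\,F(\zeta)\int_{\mathbb R^m}\det\big[e^{x_b\zeta_a}\big]\prod_be^{-x_b\zeta_b}\,\varphi(x_b-\zeta_b-\bar\zeta_b)\,dx .$$
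We integrate column by column, using
$$\int e^{x(\zeta_a-\zeta_b)}\varphi(x-\zeta_b-\bar\zeta_b)\,dx=e^{\zeta_a\bar\zeta_b-|\zeta_b|^2}\,e^{(\zeta_a^2-\zeta_b^2)/2}.$$
The last factor cancels from the determinant, and $R_m^{\rm Gin}[F]$ remains. ∎

## V. Spectral density and correlations of the sparse ensemble

We now prove Theorem 1. It suffices to prove convergence along an arbitrary sequence $z_0=z_0(N)\in\Omega_N$. Put
$$j_0=|z_0|^2/k,\qquad \nu=j_0/k=|z_0|^2/k^2\in[\ell^3,2\ell^4].$$
Let $\mathcal B$ be the block whose range contains $j_0$, and let $\sigma$ be its sign. Let $Q$ be a square of fixed size centred at $z_0$, large enough for the test function at hand.

Call an event *negligible* if its probability is $O(N^Ce^{-c\ell^2})$. The sums defining $R_m$ have at most $N^m$ terms, so negligible events can be discarded.

### A. Typical rings

The variable $\ln|g|^2$ has exponential tails, and $N^{1/2}/k\ge\ell^2$. By Bernstein's inequality, $\max_j|\eta_j|\le N^{1/4}$ outside a negligible event.

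If $|j-j_0|\ge n/(2\ell)$, then
$$k\,|\ln(j/j_0)|\ge\frac n{4\ell\nu}\ge\frac{N^{1/4}\ell}8 . \tag{9}$$
Also $k\ln|z/z_0|=o(1)$ on $Q$. Put $\epsilon=e^{-N^{1/4}}$. For such $j$ and all $z\in Q$, Eq. (3) gives
$$|e_j(z)|\le\epsilon\ \text{ if }\ \sigma_j(j-j_0)>0,\qquad |e_j(z)|\ge\epsilon^{-1}\ \text{ if }\ \sigma_j(j-j_0)<0. \tag{10}$$
This applies in particular to every $j\notin\mathcal B$.

Each port has exactly one label in $\mathcal B$. Define diagonal matrices $E(z)$ and $D$ by
$$E(z)={\rm diag}\big(e_j(z)\big)_{j\in\mathcal B}=z^{\sigma k}D^{-1}.$$
Then $\ln\delta_j=\sigma k\ln t_j-\eta_j$, and the $\delta_j$ are almost surely distinct. Put $w_0=z_0^{\sigma k}$ and $\theta_0=\ln|w_0|^2$. We check condition (5).

*The function $v$.* We have $\langle v(\theta)\rangle=\sum_{j\in\mathcal B}\tilde\psi(\theta-\sigma k\ln t_j)$, where $\tilde\psi(u)=\langle\psi(u+\eta_j)\rangle$. The function $\tilde\psi$ is a probability density of total variation at most one, and all but $o(1)$ of its mass lies in $|u|\le2N^{1/4}$.

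The points $\sigma k\ln t_j$, $j\in\mathcal B$, have spacing $(1+o(1))/\nu$, because $n/j_0\to0$. By (9) they extend at least $N^{1/4}\ell/8$ on both sides of $\theta_0$. Hence $\langle v(\theta)\rangle=(1+o(1))\nu$ uniformly for $|\theta-\theta_0|\le\ell$.

The summands of $v(\theta)$ are independent and lie in $[0,1]$. A deviation of size $\nu\ell^{-1/2}$ therefore has probability at most $2e^{-c\ell^2}$. Apply this on a grid of mesh $1/\ell$ and use $|v'|\le v$. Outside a negligible event,
$$v(\theta)=(1+o(1))\,\nu\qquad\text{uniformly for }|\theta-\theta_0|\le\ell .$$

*The function $q$.* By (10), at least $n/(2\ell)-2$ labels in $\mathcal B$ have $\delta_j\ge e^{\theta_0}$. So $n/(5\ell)\le q(\theta)\le n$ for $\theta\le\theta_0$. By continuity, some $\theta\in[\theta_0-\ln n,\theta_0]$ solves $q(\theta)e^\theta=|w_0|^2$. At this $\theta$, condition (5) holds.

The events discarded so far depend only on the ring entries and their links to the ports. From now on we fix these entries outside those events. The matrix $G$ is still a Ginibre matrix.

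### B. The reduced spectrum

The zeros of $\det(E(z)-G)$ are the points at which $z^{\sigma k}$ is an eigenvalue of $DG$. The map $z\mapsto z^{\sigma k}$ is injective on $Q$, because $k/|z_0|\to0$. Since $k\sqrt\nu=|z_0|$, the coordinate of Proposition 3 is
$$\zeta=\sigma k\sqrt v\,{\rm Log}(z/z_0)=\sigma\frac{|z_0|}{z_0}\,(z-z_0)\,(1+o(1))\qquad\text{on }Q.$$
The Ginibre correlations are invariant under rotations. Proposition 3 therefore shows that the correlations of these zeros about $z_0$ tend to $R_m^{\rm Gin}$. The convergence is uniform over the fixed entries, because the proposition applies to every sequence satisfying (5).

### C. Comparison with the full spectrum

Consider a ring with no label in $\mathcal B$. Its two labels lie on the same side of $j_0$ and have opposite signs. By (10), $|e_j+e_{j+n}|\ge1/(2\epsilon)$ on $Q$. For a ring with one label in $\mathcal B$, (10) shows that the term belonging to the other label has modulus at most $\epsilon$.

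On $Q$ we thus have
$$T=(E+S_1)^{-1}+S_2,\qquad\|S_1\|\le\epsilon,\quad\|S_2\|\le2L\epsilon,$$
with $S_1$ and $S_2$ diagonal and holomorphic. In (4), the rings that meet $\mathcal B$ supply the factor $\det(E+S_1)$, and the other ring factors do not vanish. The eigenvalues of $H$ in $Q$, with multiplicity, are therefore the zeros of
$$\det(E-G+S),\qquad S=S_1-(E+S_1)S_2G .$$

Put $\mathcal R=(E-G)^{-1}$. The matrix $E$ can be very large, but $\mathcal RE=1+\mathcal RG$. Hence
$$\|\mathcal RS\|\le CN\epsilon\,(1+\|\mathcal R\|)(1+\|G\|)^2. \tag{11}$$
Outside a negligible event, $\|G\|\le e^{\ell^2}$.

Tile $Q$ by equal squares of side between $1/(2\ell)$ and $1/\ell$, and let $\Gamma$ be the union of their boundaries. We bound $\mathcal R$ on $\Gamma$.

For fixed $z$, $\|\mathcal R\|^2$ is at most the sum of the inverse squared distances of each row of $E-G$ from the span of the others. Each squared distance is at most $u$ with probability at most $u$. Thus
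$$\mathbb P\big(\|\mathcal R(z)\|>e^{2\ell^2}\big)\le n^2e^{-4\ell^2}.$$
Take a net in $\Gamma$ of mesh $e^{-3\ell^2}/10$. It has $O(\ell e^{3\ell^2})$ points, so $\|\mathcal R\|\le e^{2\ell^2}$ on the whole net outside a negligible event.

If $z'\in\Gamma$ is next to the net point $z$, then
$$E(z')-G=(E(z)-G)\big[1+u\,(1+\mathcal R(z)G)\big],\qquad u=(z'/z)^{\sigma k}-1,$$
with $|u|\le|z'-z|$. So $\|\mathcal R\|\le2e^{2\ell^2}$ on all of $\Gamma$, and (11) gives $\|\mathcal RS\|<1$ there.

Consequently $\det(E-G+tS)$ has no zero on $\Gamma$ for $0\le t\le1$. By the argument principle, each tile contains as many eigenvalues of $H$ as zeros of $\det(E-G)$. The two point sets in $Q$ can thus be matched with displacements at most $2/\ell$.

The function $F$ is uniformly continuous, and by Section V.B the mean number of $m$-tuples of zeros in $Q$ is bounded. The two correlation sums therefore differ by $o(1)$ on average. This proves (1) and Theorem 1. ∎

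## VI. Lower bound on the number of cycles

We now prove Theorem 2. The proof estimates the imaginary part of
$$\Phi(z)=z\frac d{dz}\ln\det(1-H/z)=\sum_i\frac{\lambda_i}{z-\lambda_i}$$
from above in terms of the graph, and from below in terms of the isolated eigenvalues.

### A. The bound from the graph

Delete every edge that lies on no directed cycle, and then every site left without edges. This does not change $\det(1-H/z)$ and does not increase $\beta$. Each remaining site has an incoming and an outgoing edge.

Call a site a *junction* if its total degree is at least three. In a component that is a single cycle, choose one site as its junction. The edges then split into *channels*, which are directed paths between junctions with no junction inside.

Consider a component that is not a single cycle, with $V$ junctions and $P$ channels. It has $P-V+1$ independent cycles, and $2P\ge3V$. So $P$ is at most three times its number of independent cycles. In total there are at most $3\beta$ channels.

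Let channel $e$ have length $l_e$, and let $W_e$ be the product of its entries. A directed cycle uses all or none of the edges of a channel. Expanding over families of disjoint cycles shows that $\det(1-H/z)$ is a polynomial $\mathcal P$ in the variables $u_e=W_ez^{-l_e}$, of degree at most one in each. Write $\mathcal P=A_e+u_eB_e$, with $A_e$ and $B_e$ independent of $u_e$. Then
$$\Phi(z)=-\sum_el_e\,\frac{u_eB_e}{A_e+u_eB_e}. \tag{12}$$

Fix $z\ne0$, so that $\mathcal P\ne0$ almost surely, and condition on all channels except $e$. If $A_eB_e=0$, the fraction in (12) is real. Otherwise it equals $X/(1+X)$ with $X=u_eB_e/A_e$, and
$$\Big|{\rm Im}\frac X{1+X}\Big|=\frac{|{\rm Im}X|}{|1+X|^2}\le\frac{\min(1,|X|)}{\big|1-|X|\big|}=\frac1{e^{|\ln|X||}-1}.$$

The variable $\ln|g|^2$ has the log-concave density $e^{u-e^u}$ and variance $\pi^2/6$. Log-concavity is preserved by convolution, and a log-concave density is at most the reciprocal of its standard deviation [14]. The conditional density of $\ln|X|$ is therefore at most $2l_e^{-1/2}$. Since $\int_{\mathbb R}(e^{|u|}-1)^{-1/2}du=2\pi$,
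$$\Big\langle\Big|l_e\,{\rm Im}\frac X{1+X}\Big|^{1/2}\Big\rangle\le l_e^{1/2}\cdot2l_e^{-1/2}\cdot2\pi=4\pi .$$
The length of the channel has cancelled. By subadditivity of the square root,
$$\big\langle|{\rm Im}\,\Phi(z)|^{1/2}\big\rangle\le12\pi\beta\qquad\text{for every }z\ne0. \tag{13}$$

### B. The bound from isolated eigenvalues

We use the Hardy–Littlewood inequality [15]. If $u$ is harmonic in a disc, then $|u|^{1/2}$ at the centre is at most an absolute constant times the mean of $|u|^{1/2}$ over the disc.

Let $\lambda$ be isolated. Then ${\rm Im}\,\Phi$ is harmonic in $0<|z-\lambda|<1/2$, and
$$\lambda=-\frac1{2\pi i}\oint_{|z-\lambda|=1/8}(z-\lambda)\,\Phi'(z)\,dz,\qquad|\Phi'|=|\nabla\,{\rm Im}\,\Phi| .$$
Apply the interior gradient estimate for harmonic functions and then the Hardy–Littlewood inequality, both in discs of radius $1/32$. This gives
$$|\lambda|^{1/2}\le C\int_{|z-\lambda|<1/4}|{\rm Im}\,\Phi|^{1/2}\,d^2z .$$
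These discs are disjoint for different isolated eigenvalues. Summing over $|\lambda|\le r$ and using (13) proves (2).

### C. Consequences of the Ginibre limit

Assume (1) for $m=1,2$. Take continuous, nonnegative functions $\phi_1,\phi_2$ of compact support with $\int\phi_1=1$, with $\phi_2\ge1$ on $|\zeta|\le1/2$, and with $\int\phi_2\le\pi/2$. Then
$$\sum_{\lambda\ \rm isolated}\phi_1(\lambda-z)\ge\sum_i\phi_1(\lambda_i-z)-\sum_{i\ne i'}\phi_1(\lambda_i-z)\,\phi_2(\lambda_i-\lambda_{i'}).$$
The Ginibre two-point function is at most $\pi^{-2}$. The average of the right side is thus at least $1/(2\pi)-o(1)$, uniformly on $\Omega_N$.

Integrate over those $z\in\Omega_N$ with $|z|\ge\sqrt N/2$. On average, at least $cN$ isolated eigenvalues satisfy $\sqrt N/3\le|\lambda|\le2\sqrt N$. Now (2) with $r=2\sqrt N$ gives $cN^{5/4}\le C\beta N$, which is the bound on $\beta$.

Integrating the case $m=1$ in the same way, over $z\in\Omega_N$ with $|z|\ge N^{1/4}$, shows that on average $(1-o(1))N$ eigenvalues are nonzero. Their number is at most ${\rm rank}\,H\le M$. ∎

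## VII. Conclusion

The condition of [2] for the Ginibre limit involves nearly $N^2$ random entries. For the density and correlations on all but a vanishing fraction of the disc, it can be relaxed to $(1+o(1))N$ entries and no further.

The example depends on where its variances sit. For independent entries, the complexity parameter of [2] is a sum of one fixed function over all the variances. It is unchanged if the nonzero variances of Theorem 1 are moved onto and above the diagonal, and that rearrangement makes the eigenvalues independent.

Three questions remain. First, the growth exponent of the least possible $\beta$ is only located in $[1/4,1/2]$. Second, Theorem 1 says nothing about the spectral edge, the central disc $|z|^2<N/\ln N$, or the thin annuli between blocks, and it would be interesting to know what it costs to include them. Third, our graph is directed, whereas the three ensembles simulated in [2] have symmetric variances. Theorem 2 covers symmetric profiles, but we do not know their optimal sparsity.

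## Appendix A: Derivation of Lemma 4

Write $\Delta(s)=\det[s_j^{\,r}]_{r,j=0}^{n-1}$ for the Vandermonde determinant. Let $V$ be a Haar unitary matrix, and let $m_l$ be the leading principal minor of order $l$ of $V^*D^*DV$, with $m_0=1$. The Gelfand–Naimark integral [16] (see also [11]) states that
$$\Big\langle\prod_{j=0}^{n-1}\Big(\frac{m_{n-j}}{m_{n-j-1}}\Big)^{s_j-j}\Big\rangle=\frac{\Delta(0,\dots,n-1)}{\Delta(s)}\,\frac{\det[\delta_i^{s_j}]}{\det[\delta_i^{\,j}]},$$
with coincident $s_j$ understood by continuity.

In the QR decomposition $G=VR$, the factors are independent and $V$ is Haar distributed. The $|R_{n-j,n-j}|^2$ are independent gamma variables of shape $j+1$. Comparing Gram determinants gives $\xi_j=|R_{n-j,n-j}|^2\,m_{n-j}/m_{n-j-1}$. Hence, for $s_j>-1$,
$$\Big\langle\prod_j\xi_j^{\,s_j-j}\Big\rangle=\prod_j\frac{\Gamma(s_j+1)}{j!}\cdot\frac{\Delta(0,\dots,n-1)}{\Delta(s)}\,\frac{\det[\delta_i^{s_j}]}{\det[\delta_i^{\,j}]}. \tag{A1}$$

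**Part (a).** Multiply $DG$ on the left by an independent Haar unitary. This changes neither the $\xi_j$ nor the law of the eigenvalues, and it makes the matrix density invariant under unitary multiplication on both sides.

Integrate that density over the upper triangular matrices with diagonal $(\sqrt{r_{n-1}},\dots,\sqrt{r_0})$, and call the result $\mathcal W(r)$. The Jacobian of the QR decomposition [17] shows that, after normalization of $\mathcal W$, the joint density of the $\xi_j$ is $\mathcal W(r)\prod_jr_j^{\,j}$. The right side of (A1) is symmetric in $s$, so $\mathcal W$ is symmetric.

The Jacobian of the Schur decomposition [17] gives the joint eigenvalue density
$$\frac1{\pi^nn!}\,|\Delta(w)|^2\,\mathcal W(|w_1|^2,\dots,|w_n|^2),$$
as in [11]. Expand $\Delta(w)$ by Laplace's rule in the first $m$ variables, and integrate out the others. The angular integrals remove all cross terms, leaving
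$$\rho_m(w)=\pi^{-m}\sum_{|J|=m}\big|\det[w_a^{\,j}]_{a\le m,\,j\in J}\big|^2\,\mathcal W_J(|w_1|^2,\dots,|w_m|^2),$$
$$\mathcal W_J(r)=\int\mathcal W(r,r')\prod_{j\notin J}r_j'^{\,j}\,dr'.$$
By the symmetry of $\mathcal W$, we have $f_{\mathbf j}(r)=\mathcal W_J(r)\prod_ar_a^{j_a}$ for every ordering $\mathbf j$ of $J$. Expanding the conjugate determinant over these orderings gives (6).

**Part (b).** Reductions of this kind to $m\times m$ determinants are familiar for Schur functions [18]. Let $\alpha_j(s)$ be the coefficient of $x^j$ in the polynomial of degree less than $n$ that agrees with $x^s$ at $\delta_1,\dots,\delta_n$. Let
$$\mathcal L_j(s)=\prod_{0\le i<n,\ i\ne j}\frac{s-i}{j-i}.$$

In (A1), replace the exponent in position $j_a$ by a non-integer $s_a$, and keep all other exponents equal to their indices. Expanding the changed columns in terms of the original ones gives
$$\Big\langle\prod_a\xi_{j_a}^{\,s_a-j_a}\Big\rangle=\prod_a\frac{\Gamma(s_a+1)}{j_a!}\cdot\frac{\det[\alpha_{j_b}(s_a)]}{\det[\mathcal L_{j_b}(s_a)]}.$$
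For $m=1$ this reads
$$\frac{\Gamma(s+1)}{j!}\,\alpha_j(s)=\langle\xi_j^{\,s-j}\rangle\,\mathcal L_j(s). \tag{A2}$$
Insert (A2) in the numerator. The polynomial $\mathcal L_j(s)$ equals $1/(s-j)$ times a function of $s$ and a function of $j$, and these factors cancel between the two determinants. This proves (7). Integer values of $s_a$ follow by continuity.

**Part (c).** Laws of this type are known for linear receivers in wireless communication [19]; we derive the one we need. Let $P(x)=\prod_i(x-\delta_i)$, and let $P_j$ be the sum of its terms of degree at most $j$. Lagrange's formula gives
$$\alpha_j(j+t)=-\sum_i\mathop{\rm Res}_{x=\delta_i}\,x^{t-1}\frac{P_j(x)}{P(x)} .$$

We have $P_j(-e^\theta)/P(-e^\theta)=\mathbb P(K_\theta\le j)$. This decreases continuously from $1$ to $0$, so it equals $\mathbb P(Z>\theta)$ for some random variable $Z$. For $0<t<1$, collapsing the contour onto the negative axis gives
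$$\alpha_j(j+t)=\frac{\sin\pi t}\pi\int_{\mathbb R}e^{t\theta}\,\mathbb P(Z>\theta)\,d\theta=\frac{\sin\pi t}{\pi t}\,\langle e^{tZ}\rangle .$$
On the other hand, the reflection formula for the gamma function gives
$$\mathcal L_j(j+t)=\frac{\sin\pi t}{\pi t}\,\frac{\Gamma(j+t+1)\,\Gamma(n-j-t)}{j!\,\Gamma(n-j)}.$$
By (A2),
$$\langle e^{tZ}\rangle=\langle\xi_j^{\,t}\rangle\,\frac{\Gamma(n-j-t)}{\Gamma(n-j)}=\langle e^{tZ_j}\rangle .$$
Moment generating functions that agree on an interval determine the same law. ∎

## Appendix B: Derivation of Lemma 5

**One index.** Suppose $x_j\to x$. By Lemma 4(c),
$$\mathbb P\big(\sqrt v(Z_j-\theta)>y\big)=\mathbb P\big(K_{\theta+y/\sqrt v}\le j\big).$$
Since $|v'|\le v$, the Bernoulli sum on the right has mean $\kappa+y\sqrt v+O(1)$ and variance $(1+o(1))v$. By the central limit theorem, $\sqrt v(Z_j-\theta)$ tends in law to a normal variable with mean $x$ and variance one.

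To control exponential moments, put $\Psi(u)=\ln\langle e^{u(K_\theta-\kappa)}\rangle$. Then $\Psi''(u)=v(\theta+u)\ge ve^{-|u|}$, and so $\Psi(u)\ge\frac v3\min(u^2,|u|)$. Apply Markov's inequality to $e^{-uK_{\theta+u}}$. It bounds $\mathbb P(K_{\theta+u}\le j)$ for $u>0$, and $\mathbb P(K_{\theta+u}\ge j)$ for $u<0$, by $e^{u(j-\kappa)-\Psi(u)}$.

The upper tail of $\sqrt v(Z_j-\theta)$ at $y>0$, and its lower tail at $y<0$, are therefore at most
$$\exp\big(x_jy-\tfrac13\min(y^2,\sqrt v\,|y|)\big).$$
Hence all its exponential moments converge. With $t=\tau\sqrt v$,
$$\langle e^{\tau U_j}\rangle=\frac{\Gamma(n-j)}{q^t\,\Gamma(n-j-t)}\,\big\langle e^{t(Z_j-\theta)}\big\rangle .$$
The prefactor is $1+O(v/q)$, because $n-j=q-x_j\sqrt v$. Thus, locally uniformly in $\tau$,
$$\langle e^{\tau U_j}\rangle\longrightarrow e^{\tau x+\tau^2/2}. \tag{B1}$$

**Part (a).** Choose $\tau_1,\dots,\tau_m$ so that the numbers $y_a=x_a+\tau_a$ are distinct and differ from every $x_b$. Use (7) with $s_a=j_a+\tau_a\sqrt v$. These numbers are eventually positive, since $\kappa\ge v$.

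By (B1),
$$|w_0|^{-2(s_a-j_b)}\,\langle\xi_{j_b}^{\,s_a-j_b}\rangle\longrightarrow e^{(y_a^2-x_b^2)/2}.$$
The limit is a function of $a$ times a function of $b$, and the Cauchy determinant $\det[1/(y_a-x_b)]$ is nonzero. Therefore
$$\big\langle e^{\sum_a\tau_aU_{j_a}}\big\rangle\longrightarrow\prod_ae^{\tau_ax_a+\tau_a^2/2}.$$
This holds on a dense set of $\tau$, and by convexity it holds for all $\tau$. Convergence in law follows.

**Part (b).** Suppose first that $8A+1\le x_j\le\sqrt v$. By Chebyshev's inequality, $|\chi_j-(n-j)|\le\sqrt{2(n-j)}$ with probability at least $1/2$. On that event $\sqrt v\,|\ln(\chi_j/q)|=o(x_j)$, uniformly in $j$, because $v/q\to0$.

Put $u=x_j/(4\sqrt v)\le1/4$. Since $\chi_j$ is independent of $\xi_j$,
$$\mathbb P(U_j\le A)\le2\,\mathbb P(Z_j\le\theta+u)=2\,\mathbb P(K_{\theta+u}>j).$$
Here $K_{\theta+u}$ has mean at most $\kappa+x_j\sqrt v/3$ and variance at most $2v$, while $j=\kappa+x_j\sqrt v$. Bernstein's inequality gives the bound $2e^{-cx_j^2}$. For $-\sqrt v\le x_j\le-(8A+1)$, the same argument bounds $\mathbb P(U_j\ge-A)$.

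Finally, the columns of $DG$ are independent and identically distributed. So $\xi_j$ is distributed as the squared distance of one column from the span of $n-j-1$ others, and it increases stochastically with $j$. The two one-sided bounds therefore extend to $|x_j|>\sqrt v$, with the value $2e^{-c'v}$. Indices with $|x_j|<8A+1$ are covered by enlarging $C$. ∎
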